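# Maximin Correlation Templates: A Correctness Proof from One Inequality

Claude

*Autonomous unpublished manuscript*

Abstract—**This paper addresses the algorithm of Avi-Itzhak, Van Mieghem, and Rub for finding the unit vector whose least correlation with $m$ templates is largest. As in their work, the templates are linearly independent unit vectors with nonnegative correlations.**

**We prove that the algorithm terminates at the unique optimum, after correcting one jump in its printed listing. The proof applies one case of the Cauchy–Schwarz inequality three times: to obtain ascent, to justify removing a template, and to certify optimality. It needs no perturbation argument, change of variables, or result from optimization theory, and it allows ties. It also lowers the iteration bound from $m2^m$ to $2^{m+1}+m-4$.**

**A five-template example shows that the correction is necessary. We determine exactly when the uncorrected listing returns the optimum.**

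Index Items—**Template matching, correlation, maximin, active set method, finite termination.**

## I. Introduction

A CLASS of patterns is often described by several templates, such as the images of one letter in several fonts. A correlation based classifier runs faster when these are replaced by a single vector. Avi-Itzhak, Van Mieghem, and Rub [1] proposed using the vector whose worst correlation with the templates is as large as possible. Their main result is that a certain algorithm finds this vector in finitely many iterations.

The algorithm keeps a set of worst correlated templates and moves toward the best vector that is equally correlated with all of them. A template joins the set when it blocks the move, and leaves when it receives a negative weight. Similar steps occur in active set methods for quadratic programming [7], in least squares and nearest point algorithms [5], [8], and in the computation of smallest enclosing balls [4]. Later work on maximin correlation replaces the iteration by convex programming [6].

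Correctness depends on three facts: each move improves the objective, a removed template does not obstruct the next move, and nonnegative weights imply optimality. The proof in [1] uses seven lemmas and two auxiliary theorems, with a local analysis of the objective at its center. The route through quadratic programming first translates the algorithm into other variables and then calls on a separate theorem for each fact.

Our approach rests on one observation. Every set of templates carries weights, possibly negative, that sum to one and for which the weighted average of the correlations is itself a multiple of a single correlation. This average therefore has an obvious maximum over unit vectors. Evaluating it at three vectors gives the three facts.

One point in the statement needs repair. In the listing of [1], step 2a can jump to the output without testing the signs of the weights. Read literally, the theorem is false, as Section VI shows. We direct this jump to the sign test, in agreement with the explanation of the algorithm in [1, Section IV.C]. No assumption is added, and the change has no effect on the output or the iterations of any run on which the printed listing is correct.

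Section II fixes the notation, and Section III states the main result. Section IV contains the entire proof. Section V compares it with earlier arguments and credits its ingredients. Section VI treats the printed listing, and Section VII concludes.

## II. Problem Formulation

Let $S=\{t_1,\dots,t_m\}\subset\mathbf R^n$ be a nonempty set of templates satisfying the assumptions of [1]:

- A1. The templates are linearly independent.
- A2. Each template has unit norm.
- A3. No two templates have a negative inner product.

For $x\in\mathbf R^n$, define

$$F(x)=\min_{t_s\in S}x\cdot t_s,\qquad A(x)=\{t_s\in S:\ x\cdot t_s=F(x)\}. \tag{1}$$

We seek a unit vector $t_M$ that maximizes $F$ among unit vectors, together with the value $\rho_M=F(t_M)$.

Primes denote transposes, and $e$ is a vector of ones of the appropriate length. For a nonempty $\Sigma\subseteq S$, let $T_\Sigma$ have the members of $\Sigma$ as its columns, and let $C_\Sigma=T_\Sigma'T_\Sigma$. We write $T$ and $C$ when $\Sigma=S$. By A1, $C_\Sigma$ is positive definite, so we may define

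$$w^*=C_\Sigma^{-1}e,\qquad \rho_\Sigma=(e'w^*)^{-1/2}>0,\qquad E^*(\Sigma)=\rho_\Sigma T_\Sigma w^*. \tag{2}$$

Then $\|E^*(\Sigma)\|^2=\rho_\Sigma^2\,e'w^*=1$ and $T_\Sigma'E^*(\Sigma)=\rho_\Sigma e$. In words, $E^*(\Sigma)$ is a unit vector whose correlation with each member of $\Sigma$ is $\rho_\Sigma$.

## III. Solution of the Maximin Correlation Problem

We count each execution of step 2b below as one iteration.

**Theorem 1 (Main Result):** *Under A1–A3, the maximizer $t_M$ exists and is unique, and the following algorithm returns $t_M$ and $\rho_M$ after at most $2^{m+1}+m-4$ iterations.*

**Step 1:** Set $t=Te/\|Te\|$ and $\Sigma=A(t)$.

**Step 2:**

a) If $t=E^*(\Sigma)$, go to step 3.

b) Fix any $t_\sigma\in\Sigma$. For each $t_s\in S-\Sigma$ that gives a nonzero denominator, compute

$$\lambda_s=\frac{t\cdot(t_s-t_\sigma)}{(t-E^*(\Sigma))\cdot(t_s-t_\sigma)}.$$

Take $\lambda_{\min}$ to be the least $\lambda_s$ in $(0,1)$, or $1$ if there is none. Replace $t$ by $y/\|y\|$, where $y=(1-\lambda_{\min})t+\lambda_{\min}E^*(\Sigma)$.

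c) Reset $\Sigma=A(t)$. Go to step 3 if $\lambda_{\min}=1$, and to step 2a otherwise.

**Step 3:** Compute $w^*=C_\Sigma^{-1}e$. If $w^*\ge0$, go to step 4. If not, remove from $\Sigma$ one template $t_i$ with $w_i^*=\min w^*$, and return to step 2.

**Step 4:** Output $t$ and $F(t)$.

The listing in [1] differs only in step 2a, where it has "step 4" in place of "step 3."

## IV. Properties of the Solution

### A. The Averaging Inequality

Fix a nonempty $\Sigma\subseteq S$ and put $a=\rho_\Sigma^2w^*$. By (2), the weights $a_\sigma$ have the signs of the $w_\sigma^*$ and satisfy

$$\sum_{t_\sigma\in\Sigma}a_\sigma=1,\qquad \sum_{t_\sigma\in\Sigma}a_\sigma t_\sigma=\rho_\Sigma E^*(\Sigma).$$

Distinct unit vectors have inner product less than one. Hence every unit vector $x\ne E^*(\Sigma)$ satisfies

$$\boxed{\ \sum_{t_\sigma\in\Sigma}a_\sigma\,(x\cdot t_\sigma)=\rho_\Sigma\;x\cdot E^*(\Sigma)<\rho_\Sigma.\ } \tag{3}$$

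### B. Three Consequences

**Lemma 1:** *Let $x\ne E^*(\Sigma)$ be a unit vector.*

*(a) (Ascent) If $x\cdot t_\sigma=r$ for all $t_\sigma\in\Sigma$, then $r<\rho_\Sigma$.*

*(b) (Optimality) If $w^*\ge0$, then $F(x)<\rho_\Sigma$.*

*(c) (Removal) If $w_i^*<0$, then $\Gamma=\Sigma-\{t_i\}$ is nonempty, $E^*(\Gamma)\ne E^*(\Sigma)$, and $E^*(\Gamma)\cdot t_i>\rho_\Gamma$.*

**Proof:** The sum in (3) equals $r$ in case (a), and is at least $F(x)$ in case (b).

In case (c), $\Gamma$ is nonempty because the weights sum to one. The vector $q=E^*(\Gamma)$ differs from $E^*(\Sigma)$ by A1, since only the latter involves $t_i$. Part (a), applied to the set $\Gamma$ and the vector $E^*(\Sigma)$, gives $\rho_\Sigma<\rho_\Gamma$. Now (3) at $x=q$ reads

$$\rho_\Gamma+a_i\,(q\cdot t_i-\rho_\Gamma)<\rho_\Sigma<\rho_\Gamma .$$

Since $a_i<0$, we obtain $q\cdot t_i>\rho_\Gamma$. □

### C. Explanation and Proof of the Algorithm

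**Proof of Theorem 1:** We show that the following holds whenever step 2 is entered:

> (I) The vector $t$ has unit norm, $F(t)\ge0$, $\emptyset\ne\Sigma\subseteq A(t)$, and $E^*(\Sigma)\cdot t_s>\rho_\Sigma$ for each $t_s\in A(t)-\Sigma$.

The last clause is vacuous when $\Sigma=A(t)$. Thus (I) holds after step 1, by A1 and A3.

*Step 2 increases $F$.* Assume (I) and $t\ne E^*(\Sigma)$. Lemma 1(a) gives $F(t)<\rho_\Sigma$. All members of $\Sigma$ have the same inner product with $y(\lambda)=(1-\lambda)t+\lambda E^*(\Sigma)$, namely

$$r(\lambda)=(1-\lambda)F(t)+\lambda\rho_\Sigma .$$

For $t_s\notin\Sigma$, the gap $g_s(\lambda)=y(\lambda)\cdot t_s-r(\lambda)$ is affine in $\lambda$. It is constant if $\lambda_s$ is undefined, and otherwise vanishes only at $\lambda_s$. By (I), either $g_s(0)>0$ or $g_s(0)=0<g_s(1)$. So every gap is positive on $(0,\lambda_{\min})$ and nonnegative at $\lambda_{\min}$. For $y=y(\lambda_{\min})$, this gives

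$$F(y)=r(\lambda_{\min})>F(t)\ge0,\qquad A(y)\supseteq\Sigma .$$

The inclusion is strict if $\lambda_{\min}<1$, since some gap then vanishes. Because $0<\|y\|\le1$, normalizing $y$ does not lower $F(y)$ or change $A(y)$. Therefore each iteration strictly increases $F(t)$ and leaves (I) true. It never shrinks $\Sigma$, and it enlarges $\Sigma$ when $\lambda_{\min}<1$.

*Step 3 stops at the optimum or restores (I).* Step 3 is always entered with $t=E^*(\Sigma)$ and $\Sigma=A(t)$. On entry from step 2a, the first equation is the test just passed, and it turns the last clause of (I) into the second. On entry from step 2c, we have $\Sigma=A(t)$ and $t=E^*(\Gamma)$ for the previous set $\Gamma\subseteq\Sigma$. If $t$ differed from $E^*(\Sigma)$, Lemma 1(a) would give both $\rho_\Gamma<\rho_\Sigma$ and $\rho_\Sigma<\rho_\Gamma$.

In particular, $F(t)=\rho_\Sigma$ on entry. If $w^*\ge0$, Lemma 1(b) shows that $t$ is the unique maximizer, so the output is correct. Otherwise Lemma 1(c) shows that removing $t_i$ restores (I), and that the next test in step 2a fails. An iteration therefore follows.

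*The algorithm terminates.* The values $F(t)=\rho_\Sigma$ at successive visits to step 3 strictly increase, so no set $\Sigma$ occurs at two visits. The number of visits is thus some $N\le2^m-1$. Every iteration either leads to a visit or enlarges $\Sigma$, and only step 3 shrinks $\Sigma$, by one template at a time. Hence the run is finite. It has at most $N$ iterations with $\lambda_{\min}=1$ and, since there are $N-1$ removals, at most $(m-1)+(N-1)$ others. The total is at most $2N+m-2\le2^{m+1}+m-4$. □

The proof applies unchanged if step 3 removes any template of negative weight, or if step 1 starts from any unit vector $t$ with $F(t)\ge0$.

## V. Relation to Earlier Proofs

Section IV uses no result from the works discussed here, but it shares ideas with them.

### A. The Original Proof

The closest argument is that of [1]. Its inequality (15) is, up to scaling, our (3) for vectors in the span of $\Sigma$. There it arises inside a perturbation analysis, and it is reused in Lemma 7 of that paper to treat a removed template. The perturbation analysis requires a reduction to a neighborhood, a reduction to the span, and concavity to pass from local to global optimality.

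The simplification here comes from observing that the inequality holds on the whole sphere, and that it also yields ascent. All three reductions disappear, as do the necessary conditions for optimality and the separate proofs of existence and uniqueness.

### B. Quadratic Programming

It is noted in [1, Section V] that the algorithm parallels an active set method for minimizing $v'v$ subject to $T'v\ge e$. To turn this into a proof, one substitutes $v=t/F(t)$ and checks that the two problems, their line searches, and their multipliers correspond. One then invokes the descent theorem, the constraint deletion theorem, and the sufficiency of the Karush–Kuhn–Tucker conditions [7, Ch. 16]. The termination argument given there assumes nonzero step lengths, so ties need further attention.

The table shows what each route uses.

| Task | Proof in [1] | Active set theory | Section IV |
|---|---|---|---|
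| Reformulation | None | Problem and iterates | None |
| Ascent | Lemmas 1, 5 | Descent theorem | (3) at $x=t$ |
| Removal | Lemma 7, using the proof of Theorem 3 | Deletion theorem | (3) at $x=E^*(\Sigma-\{t_i\})$ |
| Optimality | Lemmas 2–4, Theorems 2, 3 | Karush–Kuhn–Tucker conditions | (3) at arbitrary $x$ |

Each route also needs the ratio test and a count of the sets visited. Both are carried out in Section IV.C.

### C. Nearest Points and Enclosing Balls

The vector $\rho_\Sigma E^*(\Sigma)$ is the point nearest the origin in the affine hull of $\Sigma$, which is the basic object of Wolfe's method [8]; see also [2, Lemma 2]. Lemma 1(b) is weak duality for the dual program given in [6]. Lemma 1(c) plays the role of Lemma 23.17 of Lawson and Hanson [5]. Termination by strict improvement over finitely many sets is the classical argument of [5] and [8], and is also used in [1].

Fischer, Gärtner, and Kutz [4] analyze a Euclidean counterpart of the algorithm, which walks toward circumcenters and drops points with negative coefficients. They allow affinely dependent inputs, a difficulty that A1 excludes here. Exponential lower bounds are known for Wolfe's method [2], [3]. We make no claim about whether the present algorithm is polynomial in the worst case.

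## VI. The Printed Listing: An Example

### A. When the Printed Listing Is Correct

**Corollary:** *Under A1–A3, the algorithm as printed in [1] terminates within the bound of Theorem 1. Its output is $t_M$ if and only if its final set satisfies $C_\Sigma^{-1}e\ge0$.*

**Proof:** The two listings run identically unless the test in step 2a succeeds, at which point the printed one outputs $t$. If $w^*\ge0$ there, the corrected one outputs the same vector. If not, the corrected one goes on to increase $F$, so $t\ne t_M$. □

### B. Five Templates on Which It Fails

Consider

$$10\,C=\begin{bmatrix}10&6&6&0&0\\6&10&0&3&3\\6&0&10&3&3\\0&3&3&10&9\\0&3&3&9&10\end{bmatrix}.$$

The leading principal minors of this matrix are $10$, $64$, $280$, $1000$, and $1720$. Thus $C=T'T$ for a nonsingular $T$, whose columns satisfy A1–A3. The correlations of $Tu/\|Tu\|$ with the templates are the entries of $Cu/\sqrt{u'Cu}$, so the run can be read from four products.

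| $u$ | $10\,Cu$ |
|---|---|
| $e=(1,1,1,1,1)'$ | $(22,22,22,25,25)'$ |
| $u_1=(-1,2,2,0,0)'$ | $(14,14,14,12,12)'$ |
| $u_2=2e+3u_1=(-1,8,8,2,2)'$ | $(86,86,86,86,86)'$ |
| $u_3=(0,13,13,4,4)'$ | $(156,154,154,154,154)'$ |

By the first row, step 1 selects $\Sigma=\{t_1,t_2,t_3\}$. By the second, $E^*(\Sigma)$ is a positive multiple of $Tu_1$. The third row shows that $t_4$ and $t_5$ block the move at a positive multiple of $Tu_2$, so $\lambda_{\min}<1$.

The algorithm now returns to step 2a with $\Sigma=S$ and $t=E^*(S)$. The printed listing stops here, although the weight of $t_1$ is negative. Its output has $F(t)^2=43/95$.

The corrected listing removes $t_1$ and, by the fourth row, stops after one more iteration at $t_M=Tu_3/\|Tu_3\|$. Its value satisfies

$$\rho_M^2=\frac{77}{170}>\frac{43}{95}.$$

## VII. Conclusion

We have proved the maximin correlation algorithm of [1] correct under its original assumptions, with one jump redirected to the sign test. Ascent, removal, and optimality all follow from inequality (3). The same argument gives existence and uniqueness of the optimal template and a bound of $2^{m+1}+m-4$ iterations. The example shows that the sign test cannot be bypassed.
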